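# A Short Proof that Overparameterized Unconstrained Normalizing Flows Learn and Generalize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah, Deshpande and Goyal (2022) showed that stochastic gradient descent learns an unconstrained normalizing flow built from wide one-hidden-layer ReLU networks, with polynomial width, sample size and running time. Their proof uses some twenty lemmas to construct a finite-width approximation of the target and to compare training with that of a linearized network. We prove the same theorem, for the same model and algorithm, with six short lemmas. We feed the loss derivatives computed by the network into its infinite-width kernel, and carry out the analysis on the resulting function. The only outside result from learning theory is the textbook Rademacher bound for linear predictors.

## 1 Introduction

Wide neural networks trained by stochastic gradient descent (SGD) behave much like kernel methods. This observation underlies many guarantees in supervised learning (Jacot et al., 2018; Du et al., 2019; Allen-Zhu et al., 2019; Arora et al., 2019). Shah et al. (2022) obtained such a guarantee for a generative model, covering approximation, optimization and generalization together. We give a simpler proof of that result, which is their Theorem 4.1 and, in complete form, their Theorem G.6. Appendix F discusses earlier work in more detail.

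**Normalizing flows.** A normalizing flow describes a distribution by an invertible map that sends it to a fixed base distribution. In an *unconstrained normalizing flow* (UNF), due to Wehenkel and Louppe (2019), each coordinate of the map is the integral of a positive function of a neural network. Shah et al. use an exponential base distribution and rectangle quadrature. These choices make the training loss convex and Lipschitz in the outputs of the network, and our proof relies on that too.

### 1.1 Our Contributions

**A kernel shadow of the network.** One SGD step changes the network by a combination of random, time-dependent kernel functions, whose coefficients are derivatives of the loss. We keep these coefficients and replace the kernel by its infinite-width limit. We call the resulting function the *shadow*. Since the network and its shadow share their coefficients, their errors add up over time and are never amplified. One variance bound and one Gaussian density bound show that the two are close at each fixed point.

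**Analysis without network weights.** After this comparison the trained weights are no longer needed. The updates of the shadow lie in a Hilbert space that contains the target exactly, and they satisfy the usual regret inequality there.

Compared with the original proof:

- We construct no network that approximates the target. The Hermite expansions, their truncation and the uniform approximation argument are replaced by a lower bound on the Taylor coefficients of one function.
- We compare only function values, and only in expectation at a fixed point. No comparison of loss gradients and no union bound is needed.
- We need no capacity bound or derivative bound for the trained ReLU network.
- Markov's inequality, applied once at the end, gives the success probability.

**Paper outline.** Sec. 2 gives background, Sec. 3 describes the model and the result, and Sec. 4 concludes. Appendices A–E contain the complete proof.

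## 2 Preliminaries

### 2.1 Learning distributions with normalizing flows

Let $\mathcal D$ be a distribution on the unit ball of $\mathbb R^d$, and let the training set $\mathcal X$ consist of $n$ independent samples from $\mathcal D$. We consider maps $f=(f_1,\dots,f_d)$ in which $f_i$ depends on $x_{1:i}=(x_1,\dots,x_i)$ and is increasing in $x_i$. With the standard exponential base distribution, the negative log-likelihood is

$$L(f,x)=-\log p_f(x)=\sum_{i=1}^d\Big(f_i(x_{1:i})-\log\frac{\partial f_i(x_{1:i})}{\partial x_i}\Big).$$

Writing $\mathcal D$ or $\mathcal X$ in place of $x$ denotes the corresponding average. Given a target map $F^*$, the aim is to make $L(f,\mathcal D)-L(F^*,\mathcal D)$ small. This difference equals $\mathrm{KL}(p_{F^*}\|p_f)$ when $\mathcal D$ has density $p_{F^*}$. Our proof needs no relation between $\mathcal D$ and $F^*$.

### 2.2 Pseudo-network analysis

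Following Allen-Zhu et al. (2019), Shah et al. linearize the network in its weights to obtain a *pseudo-network*. They find weights $\theta^*$ at which the pseudo-network is uniformly close to the target, and they track the distance from the SGD iterates to $\theta^*$. This requires the network and the pseudo-network to have close values, losses and loss gradients. Most of their proof goes into constructing $\theta^*$ and establishing these comparisons.

## 3 Unconstrained Normalizing Flow

We first recall the model of Shah et al. and then state the guarantee.

### 3.1 The UNF model

Let $\sigma(u)=\max(u,0)$ and $\sigma'(u)=\mathbb I[u\ge0]$. Let $\phi(u)=e^u$ for $u<0$ and $\phi(u)=1+u$ for $u\ge 0$.

A point $y\in\mathbb R^i$ with $\|y\|\le1$ is lifted to the unit vector $\tilde y=(y,\sqrt{1-\|y\|^2})$. The integration paths below can leave the ball. Shah et al. treat the lift as a unit vector there as well, without giving a formula, and we take $\tilde y=(y/\|y\|,0)$. For an example $x$, let $z_i(x,s)$ be the lift of $(x_1,\dots,x_{i-1},s)$.

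The curve $s\mapsto z_i(x,s)$, $s\in[-1,1]$, consists of a semicircle of radius at most one and the radial projection of part of a line. Its length is therefore at most $2\pi$. Any other extension by unit vectors with bounded path length would serve equally well.

For a unit vector $z\in\mathbb R^{i+1}$, put $\hat z=(z,1)$. The $i$-th network and the $i$-th coordinate of the flow are

$$N_i(z)=\sum_{r=1}^m a_{i,r}\,\sigma(\langle\theta_{i,r},\hat z\rangle),\qquad f_i(x_{1:i})=\int_{-1}^{x_i}\phi\big(N_i(z_i(x,s))\big)\,ds .$$

Here $\theta_{i,r}\in\mathbb R^{i+2}$ holds the weights and the bias of a neuron.

**Quadrature.** The training loss $\tilde L$ is obtained from $L$ by replacing each integral with the rectangle rule. The step is $\Delta=(x_i+1)/Q$ and the nodes are $s=-1+j\Delta$ for $j=1,\dots,Q$.

**Initialization and training procedure.** Draw $a_{i,r}\sim\mathcal N(0,\epsilon_a^2)$ and $\theta^{(0)}_{i,r}\sim\mathcal N(0,I/m)$, all independently. The $a_{i,r}$ stay fixed. At step $t$, SGD draws $x^{(t)}$ uniformly from $\mathcal X$ and sets

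$$\theta^{(t+1)}=\theta^{(t)}-\eta\,\nabla_\theta\tilde L(f^{(t)},x^{(t)}),$$

where $f^{(t)}$ is the flow with parameters $\theta^{(t)}$. We write $\mathbb E_{\rm sgd}$ for expectation over these draws alone.

**Target function class.** The target $F^*_i$ is defined like $f_i$, with $N_i$ replaced by

$$h_i^*(z)=\sum_{r=1}^{p_i}\mu_{i,r}\,\psi_{i,r}(\langle u_{i,r},z\rangle),\qquad \psi_{i,r}(y)=\sum_{k\ge0}c_{i,r,k}\,y^k ,$$

where $|\mu_{i,r}|\le1$ and $\|u_{i,r}\|\le1$.

**Target function complexity.** Let $B\ge1$ be any number such that

$$\sum_{r=1}^{p_i}\sum_{k\ge0}(k+1)\,|c_{i,r,k}|\le B\qquad\text{for all } i .$$

The complexity $U_\psi$ of Shah et al. is the largest of the sums $\sum_k(k+1)^{1.75}|c_{i,r,k}|$, multiplied by a factor $\mathrm{poly}(1/\epsilon)$. So we may take $B=O(p_{\max}U_\psi)$, where $p_{\max}=\max_i p_i$ and $U_\psi$ is taken to be at least one. As in their paper, $C(F^*,\epsilon)$ denotes a polynomial in $d$, $p_{\max}$ and $U_\psi$.

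### 3.2 Theoretical analysis of UNF

Here is the informal statement. Theorem E.4 gives every parameter explicitly.

**Theorem 3.1** (Shah et al., 2022). *Let $\epsilon\in(0,1)$. Suppose that $m,n,T\ge C(F^*,\epsilon)/\epsilon^2$ and $Q\ge C(F^*,\epsilon)/\epsilon$. For suitable $\eta$ and $\epsilon_a$, with probability at least $0.94$ over the initialization and the training set,*

$$\mathbb E_{\rm sgd}\Big[\frac1T\sum_{t=0}^{T-1}L(f^{(t)},\mathcal D)\Big]-L(F^*,\mathcal D)\le O(\epsilon).$$

**Proof outline.** The $d$ networks have separate parameters and separate loss terms, so we study one of them. It stays close to its shadow $g_t$ (Lemma B.1). The target $h^*$ has norm at most $6B$ in the feature space of the kernel (Lemma C.1). Hence the shadow has small regret against $g_*=N^{(0)}+h^*$, where $N^{(0)}$ is the initial network (Lemma D.1). We then pass from the sample to the population (Lemma E.1), from sums to integrals (Lemma E.2), and from $g_*$ to $h^*$ (Lemma E.3).

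## 4 Conclusions and Limitations

The learning guarantee for UNFs follows from a pointwise comparison with a kernel shadow and a regret bound in Hilbert space. Like the original proof, ours is confined to very wide networks with one hidden layer, and it uses the convexity that comes from the exponential base distribution. We have not optimized the constants or the dependence on the failure probability. We do not revisit the separate observations of Shah et al. about constrained flows.

---

## A Notations

We fix a coordinate $i$ and drop its index, except when summing over coordinates. The letters $z,z'$ denote unit vectors, so $|\langle\hat z,\hat z'\rangle|\le2$. Define the effective step size and the effective training time by

$$\gamma=\eta m\epsilon_a^2,\qquad \tau=\gamma T .$$

We assume throughout that $\epsilon_a\le1\le B\le\tau$. This holds under the hypotheses of Theorem E.4.

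**The loss of one coordinate.** For a function $g$ on the sphere, write

$$L(g,x)=\int_{-1}^{x_i}\phi\big(g(z(x,s))\big)\,ds-\log\phi\big(g(z(x,x_i))\big),\qquad \tilde L(g,x)=\sum_{j=1}^{Q+1}\ell_j\big(g(z_j)\big).\tag{A.1}$$

For $j\le Q$, we take $\ell_j=\Delta\cdot\phi$ and $z_j=z(x,-1+j\Delta)$. The last term has $\ell_{Q+1}=-\log\phi$ and $z_{Q+1}=z(x,x_i)$. The $\ell_j$ and $z_j$ are determined by $x$.

The derivatives $\phi'(u)=\min(e^u,1)$ and $(-\log\phi)'(u)=-1/(1+\sigma(u))$ are nondecreasing, 1-Lipschitz, and at most one in absolute value. Thus each $\ell_j$ is convex and $\lambda_j$-Lipschitz, where

$$\lambda_1=\dots=\lambda_Q=2/Q,\qquad\lambda_{Q+1}=1,\qquad \sum_j\lambda_j=3 .$$

Likewise, $L(g,x)$ integrates 1-Lipschitz functions of the values of $g$ against a measure of mass at most 3.

**The update.** Let $z_{t,j}$ and $\ell_{t,j}$ be the points and functions belonging to $x^{(t)}$, and put $q_{t,j}=\ell_{t,j}'(N^{(t)}(z_{t,j}))$. By the chain rule,

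$$\theta_r^{(t+1)}=\theta_r^{(t)}-\eta a_r\sum_j q_{t,j}\,\sigma'(\langle\theta_r^{(t)},\hat z_{t,j}\rangle)\,\hat z_{t,j},\qquad |q_{t,j}|\le\lambda_j .\tag{A.2}$$

**The initial network.** The summands of $N^{(0)}$ are independent and centered, and $\langle\theta_r^{(0)},\hat z\rangle\sim\mathcal N(0,2/m)$. Since $\sigma$ is 1-Lipschitz,

$$\mathbb E N^{(0)}(z)=0,\qquad \mathbb E N^{(0)}(z)^2=\epsilon_a^2,\qquad \mathbb E\big(N^{(0)}(z)-N^{(0)}(z')\big)^2\le\epsilon_a^2\|z-z'\|^2 .\tag{A.3}$$

**The kernel.** Let $\vartheta$ be the angle between $\hat z$ and $\hat z'$, so that $\cos\vartheta=(1+\langle z,z'\rangle)/2$. An isotropic Gaussian vector $\theta$ has nonnegative inner product with both vectors with probability $(\pi-\vartheta)/(2\pi)$. Hence

$$K(z,z'):=\langle\hat z,\hat z'\rangle\,\mathbb E\big[\sigma'(\langle\theta,\hat z\rangle)\,\sigma'(\langle\theta,\hat z'\rangle)\big]=\Big(1-\frac\vartheta\pi\Big)\cos\vartheta .\tag{A.4}$$

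## B Coupling

Define the shadow by

$$g_0=N^{(0)},\qquad g_{t+1}=g_t-\gamma\sum_j q_{t,j}\,K(\cdot,z_{t,j}).\tag{B.1}$$

The coefficients $q_{t,j}$ are those of the network, as in (A.2).

**Lemma B.1** (The network follows its shadow). *Fix the examples $x^{(0)},\dots,x^{(T-1)}$, a point $z$ and a time $t\le T$. With expectation over the initialization,*

$$\mathbb E\,|N^{(t)}(z)-g_t(z)|\le\Lambda:=\frac{84\,\tau^2}{\epsilon_a\sqrt m}.$$

*Proof.* Put $\alpha_r=a_r/\epsilon_a\sim\mathcal N(0,1)$. For any unit vector $z'$, define

$$J_r(z')=\mathbb I\big[\,|\langle\theta_r^{(0)},\hat z'\rangle|\le6\eta T|a_r|\,\big].$$

By (A.2), one step moves $\langle\theta_r,\hat z'\rangle$ by at most $6\eta|a_r|$. So if $J_r(z')=0$, this inner product keeps its sign up to time $T$. Its initial value is independent of $a_r$ and has density at most $\sqrt{m/(4\pi)}$. Using $\mathbb E|\alpha_r|^3\le\sqrt3<\sqrt\pi$, we get

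$$\mathbb E[\alpha_r^2J_r(z')]\le12\eta T\epsilon_a\sqrt{\frac m{4\pi}}\;\mathbb E|\alpha_r|^3\le\frac{6\tau}{\epsilon_a\sqrt m}.\tag{B.2}$$

At step $k<T$, the increment of $\sigma(\langle\theta_r,\hat z\rangle)$ equals the increment of $\langle\theta_r,\hat z\rangle$ times a slope $\chi_{r,k}\in[0,1]$. When $J_r(z)=0$, we may take $\chi_{r,k}=\sigma'(\langle\theta_r^{(0)},\hat z\rangle)$. Substituting (A.2) gives the exact identity

$$N^{(k+1)}(z)-N^{(k)}(z)=-\gamma\sum_jq_{k,j}K_k(z_{k,j}),\qquad K_k(z'):=\frac{\langle\hat z,\hat z'\rangle}{m}\sum_r\alpha_r^2\,\chi_{r,k}\,\sigma'(\langle\theta_r^{(k)},\hat z'\rangle).\tag{B.3}$$

For fixed $z'$, compare $K_k(z')$ with

$$\bar K(z')=\frac{\langle\hat z,\hat z'\rangle}{m}\sum_r\alpha_r^2\,\sigma'(\langle\theta_r^{(0)},\hat z\rangle)\,\sigma'(\langle\theta_r^{(0)},\hat z'\rangle).$$

The $r$-th summands agree when $J_r(z)=J_r(z')=0$. Therefore

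$$|K_k(z')-\bar K(z')|\le\frac2m\sum_r\alpha_r^2\big(J_r(z)+J_r(z')\big).$$

Also, $\bar K(z')$ is an average of $m$ independent variables with mean $K(z,z')$ and second moment at most $4\,\mathbb E\alpha_r^4=12$. Together with (B.2), this yields

$$\mathbb E|K_k(z')-K(z,z')|\le\frac{24\tau}{\epsilon_a\sqrt m}+\sqrt{\frac{12}m}\le\frac{28\tau}{\epsilon_a\sqrt m}.$$

Now subtract (B.1) from (B.3) and sum over $k<t$. The coefficients $q_{k,j}$ depend on the initialization, but their bounds $\lambda_j$ and the points $z_{k,j}$ do not. Hence

$$\mathbb E|N^{(t)}(z)-g_t(z)|\le\gamma\sum_{k<t}\sum_j\lambda_j\,\mathbb E|K_k(z_{k,j})-K(z,z_{k,j})|\le3\tau\cdot\frac{28\tau}{\epsilon_a\sqrt m}.\qquad\square$$

## C Approximation

The target is an exact linear function of the features of $K$. The power-series method used here is due to Arora et al. (2019), and Agarwala et al. (2021) extended it to all degrees.

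**Lemma C.1** (Representation of the target). *There are a separable Hilbert space $H$, a map $\Phi$ from the sphere to unit vectors of $H$, and $v^*\in H$ such that*

$$K(z,z')=\langle\Phi(z),\Phi(z')\rangle,\qquad h^*(z)=\langle v^*,\Phi(z)\rangle,\qquad\|v^*\|\le6B .$$

*Proof.* Let $\beta_k=4^{-k}\binom{2k}k$. The ratio $\beta_{k+1}/\beta_k=(2k+1)/(2k+2)$ shows that $\beta_k$ decreases and $k\beta_k^2$ increases. In particular, $\beta_k^2\ge1/(4k)$ for $k\ge1$.

Put $y=\langle z,z'\rangle$ and $\rho=(1+y)/2$. By (A.4) and the Taylor series of the arcsine,

$$K(z,z')=\frac\rho2+\frac{\rho\arcsin\rho}\pi=\frac\rho2+\frac1\pi\sum_{k\ge1}\frac{\beta_{k-1}}{2k-1}\,\rho^{2k}=:\sum_{k\ge0}\kappa_k\,y^k .$$

Every power of $\rho$ has nonnegative coefficients in $y$, and the total at $y=1$ is $K(z,z)=1$. So the rearrangement is valid for $|y|\le1$, and $\sum_k\kappa_k=1$.

The term $\rho/2$ gives $\kappa_0\ge1/4$. For $k\ge1$, keep only the term $\rho^{2k}$, in which $y^k$ has coefficient $\beta_k$. This gives

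$$\kappa_k\ge\frac{\beta_{k-1}\beta_k}{\pi(2k-1)}\ge\frac1{8\pi k^2}.$$

Thus $\kappa_k^{-1/2}\le6(k+1)$ for all $k\ge0$. In $H=\bigoplus_{k\ge0}(\mathbb R^{i+1})^{\otimes k}$, set

$$\Phi(z)=\big(\kappa_k^{1/2}z^{\otimes k}\big)_{k\ge0},\qquad v^*=\sum_r\mu_r\big(\kappa_k^{-1/2}c_{r,k}\,u_r^{\otimes k}\big)_{k\ge0}.$$

Both identities follow from $\langle u^{\otimes k},z^{\otimes k}\rangle=\langle u,z\rangle^k$. The triangle inequality gives $\|v^*\|\le\sum_{r,k}6(k+1)|c_{r,k}|\le6B$. $\square$

## D Optimization

For $v\in H$, let $g^v=N^{(0)}+\langle v,\Phi(\cdot)\rangle$, and put $g_*=g^{v^*}=N^{(0)}+h^*$. By (B.1), the shadow is $g_t=g^{v_t}$, where

$$v_0=0,\qquad v_{t+1}=v_t-\gamma G_t,\qquad G_t=\sum_jq_{t,j}\Phi(z_{t,j}).$$

Since $\|G_t\|\le3$, we have $\|v_t\|\le3\tau$ for $t\le T$. We now apply the telescoping argument of Zinkevich (2003).

**Lemma D.1** (Regret of the shadow). *Let $e_t=\sum_j\lambda_j|N^{(t)}(z_{t,j})-g_t(z_{t,j})|$. For every initialization and every sequence of examples,*

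$$\frac1T\sum_{t<T}\big[\tilde L(g_t,x^{(t)})-\tilde L(g_*,x^{(t)})\big]\le\frac{18B^2}\tau+\frac{9\gamma}2+\frac2T\sum_{t<T}e_t .$$

*Proof.* Use first the Lipschitz property of the $\ell_{t,j}$, and then their convexity at the values of $N^{(t)}$:

$$\begin{aligned}\tilde L(g_t,x^{(t)})-\tilde L(g_*,x^{(t)})&\le e_t+\tilde L(N^{(t)},x^{(t)})-\tilde L(g_*,x^{(t)})\\&\le e_t+\sum_jq_{t,j}\big(N^{(t)}-g_*\big)(z_{t,j})\\&\le2e_t+\sum_jq_{t,j}\big(g_t-g_*\big)(z_{t,j})=2e_t+\langle G_t,v_t-v^*\rangle .\end{aligned}$$

Expanding $\|v_{t+1}-v^*\|^2$ gives

$$\langle G_t,v_t-v^*\rangle=\frac{\|v_t-v^*\|^2-\|v_{t+1}-v^*\|^2}{2\gamma}+\frac\gamma2\|G_t\|^2 .$$

Average over $t$, and use $\|v^*\|\le6B$ and $\|G_t\|\le3$. $\square$

## E Generalization

Three errors remain, caused by sampling, quadrature and the initial network. We bound each of them and then prove the theorem. From here on, $\mathbb E$ is taken over all the randomness.

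**Lemma E.1** (Sampling error). *Let $D(v)=\tilde L(g^v,\mathcal D)-\tilde L(g^v,\mathcal X)$ and $\Gamma=\sup_{\|v\|\le6\tau}D(v)-D(v^*)$. Then $\Gamma\ge0$ and $\mathbb E\Gamma\le36\tau/\sqrt n$.*

*Proof.* We have $\Gamma\ge0$ because $\|v^*\|\le6B\le6\tau$. Condition on the initialization. Then $\mathbb ED(v^*)=0$. The $j$-th term of $\tilde L(g^v,x)$ in (A.1) is a $\lambda_j$-Lipschitz function of $\langle v,\Phi(z_j)\rangle$. Applying Fact G.1 to each term gives $\mathbb E\sup_vD(v)\le\sum_j2\lambda_j\cdot6\tau/\sqrt n=36\tau/\sqrt n$. $\square$

**Lemma E.2** (Quadrature error). *For each $g\in\{g_0,\dots,g_T,g_*\}$ and each fixed $x$, we have $\mathbb E|L(g,x)-\tilde L(g,x)|\le88\tau/Q$.*

*Proof.* The right side of (A.4) is $(1+1/\pi)$-Lipschitz in $\vartheta$. Angles satisfy the triangle inequality, and the angle between $\hat z$ and $\hat z'$ is at most $\frac{\pi}{2\sqrt2}\|z-z'\|$. So $K$ is 2-Lipschitz in each argument.

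By (B.1), the function $g_t-N^{(0)}$ is then $6\tau$-Lipschitz. The function $g_*-N^{(0)}=h^*$ is $B$-Lipschitz, because $|\psi_r'|\le\sum_kk|c_{r,k}|$ on $[-1,1]$. In both cases (A.3) gives

$$\mathbb E|g(z)-g(z')|\le7\tau\|z-z'\| .$$

Let $l_j$ be the length of the curve $s\mapsto z(x,s)$ over the $j$-th quadrature cell, so that $\sum_jl_j\le2\pi$. On that cell, $\|z(x,s)-z_j\|\le l_j$. Since $\phi$ is 1-Lipschitz,

$$\mathbb E|L(g,x)-\tilde L(g,x)|\le\sum_{j=1}^Q\Delta\cdot7\tau\,l_j\le\frac{28\pi\tau}Q\le\frac{88\tau}Q.\qquad\square$$

**Lemma E.3** (Effect of the initial networks). *Let $Y_i=L_i(N_i^{(0)}+h_i^*,\mathcal D)-L_i(h_i^*,\mathcal D)$, where $L_i$ is the loss (A.1) of coordinate $i$. Then $\mathbb E|\sum_iY_i|\le\frac32d\epsilon_a^2+3\sqrt d\,\epsilon_a$.*

*Proof.* For $\ell\in\{\phi,-\log\phi\}$ we have $|\ell(u+w)-\ell(u)-\ell'(u)w|\le w^2/2$. Take $u=h_i^*(z)$ and $w=N_i^{(0)}(z)$. The linear term has mean zero by (A.3), and the loss has total mass at most 3. Hence $|\mathbb EY_i|\le\frac32\epsilon_a^2$.

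The bound $|\ell(u+w)-\ell(u)|\le|w|$ and the Cauchy–Schwarz inequality give $\mathbb EY_i^2\le9\epsilon_a^2$. The $Y_i$ are independent, so their sum has variance at most $9d\epsilon_a^2$. Adding the bounds on the mean and the standard deviation proves the claim. $\square$

**Theorem E.4** (Main theorem). *Let $\mathcal D$ be any distribution on the unit ball, and let $F^*$ and $B$ be as in Sec. 3.1. Let $\epsilon,\delta\in(0,1)$ and $0<\epsilon_a\le\epsilon/\sqrt d$. Suppose that*

$$T,\,Q\ge\frac{d^2B^2}{\epsilon^2},\qquad n\ge\frac{d^4B^4}{\epsilon^4},\qquad m\ge\frac{d^6B^8}{\epsilon^6\epsilon_a^2},\qquad \eta=\frac{dB^2}{\epsilon\,\epsilon_a^2\,mT}.$$

*Then, with probability at least $1-\delta$ over the initialization and the training set,*

$$\mathbb E_{\rm sgd}\Big[\frac1T\sum_{t=0}^{T-1}L(f^{(t)},\mathcal D)\Big]-L(F^*,\mathcal D)\le\frac{1000\,\epsilon}\delta .$$

*Proof.* The choice of $\eta$ gives $\tau=dB^2/\epsilon$. The hypotheses then imply that each of

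$$\frac{B^2}\tau,\qquad\gamma,\qquad\frac\tau{\sqrt n},\qquad\frac\tau Q,\qquad\frac{\Lambda}{84}$$

is at most $\epsilon/d$.

Fix a coordinate $i$. Since $\|v_t\|\le3\tau$, the definition of $\Gamma$ gives

$$L(N^{(t)},\mathcal D)-L(g_*,\mathcal D)\le\big[\tilde L(g_t,\mathcal X)-\tilde L(g_*,\mathcal X)\big]+\Gamma+R_t,$$

where

$$R_t=|L(N^{(t)},\mathcal D)-L(g_t,\mathcal D)|+|L(g_t,\mathcal D)-\tilde L(g_t,\mathcal D)|+|L(g_*,\mathcal D)-\tilde L(g_*,\mathcal D)| .$$

Given the initialization and $\mathcal X$, the example $x^{(t)}$ is uniform on $\mathcal X$ and independent of $g_t$. Under $\mathbb E_{\rm sgd}$ we may therefore replace $\mathcal X$ by $x^{(t)}$ in the square bracket. Lemma D.1 now yields

$$\mathbb E_{\rm sgd}\Big[\frac1T\sum_{t<T}L(N^{(t)},\mathcal D)\Big]-L(g_*,\mathcal D)\le W_i:=\frac{18B^2}\tau+\frac{9\gamma}2+\Gamma+\frac1T\sum_{t<T}\mathbb E_{\rm sgd}[2e_t+R_t].$$

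The variable $W_i$ is nonnegative, and we bound its mean. The examples are independent of the initialization, so Lemma B.1 applies conditionally on them and gives $\mathbb Ee_t\le3\Lambda$. Lemmas B.1 and E.2, with Fubini's theorem, give $\mathbb ER_t\le3\Lambda+176\tau/Q$. Adding Lemma E.1,

$$\mathbb EW_i\le\frac{18B^2}\tau+\frac{9\gamma}2+\frac{36\tau}{\sqrt n}+\frac{176\tau}Q+9\Lambda\le\frac{991\,\epsilon}d .$$

Summing over coordinates, the left side of the theorem is at most the nonnegative variable $\sum_iW_i+|\sum_iY_i|$. By Lemma E.3 and $\epsilon_a\le\epsilon/\sqrt d$, this variable has mean at most $991\epsilon+\frac32\epsilon^2+3\epsilon\le1000\epsilon$. Markov's inequality completes the proof. $\square$

**Remark E.5** (Recovering the original parameters). Take $\delta=0.06$, $B=O(p_{\max}U_\psi)$ and $\epsilon_a=\epsilon/(\sqrt d\log m)$, with $m\ge3$. The width condition becomes $m/\log^2m\ge d^7B^8/\epsilon^8$, which holds for every $m$ above a polynomial in $d$, $p_{\max}$, $U_\psi$ and $1/\epsilon$. This gives Theorem 3.1, with no relation required between $T$ and $n$.

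The particular choice $T=\lceil d^2B^2\log m/\epsilon^2\rceil$ gives

$$T=O\Big(\frac{d^2p_{\max}^2U_\psi^2\log m}{\epsilon^2}\Big),\qquad\eta\le\frac{\log m}{m\epsilon}=\tilde O\Big(\frac1{m\epsilon}\Big).$$

These are the number of steps and the learning rate in Theorem G.6 of Shah et al. That theorem asks for $Q$ and $n$ to grow at least like $m^2$ and $m^4$, whereas our thresholds for both are at most $m$.

## F Related Work

The model, the theorem and the convexity of the loss are due to Shah et al. (2022), whose proof builds on Allen-Zhu et al. (2019). We know of no other proof of this theorem.

Shorter analyses of wide networks exist in supervised learning. Ji and Telgarsky (2020) use the homogeneity of ReLU to obtain a regret inequality in weight space. That inequality still needs a finite-width comparator, which they build from a margin assumption. Daniely (2020) reduces training to SGD on random features, using a paired initialization, large outer weights and fresh samples. He also integrates pointwise moment bounds in place of uniform ones, as we do.

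The description of training in function space comes from Jacot et al. (2018), whose infinite-width limit allows a general training direction. The shadow is a discrete-time version of that viewpoint. For the square loss, Nitanda and Suzuki (2021), Kuzborskij and Szepesvári (2022) and Zhou et al. (2026) compare a network with a kernel method that computes its own residuals. Such a comparison must control how earlier errors alter later updates. Sharing the coefficients in (B.1) removes this step, and Lemma D.1 shows that the only cost is the term $2e_t$.

The count of neurons that can change sign in (B.2) follows Du et al. (2019). Formula (A.4) is the arc-cosine computation of Cho and Saul (2009). Lemma C.1 is essentially known from Arora et al. (2019) and Agarwala et al. (2021), and we included a proof to keep the paper self-contained.

## G Useful facts

**Fact G.1** (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2, 26.9 and 26.10). *Let $X,X_1,\dots,X_n$ be independent and identically distributed. Let $\Psi$ be a measurable map into the unit ball of a separable Hilbert space. Let $\ell(u,x)$ be measurable and $\lambda$-Lipschitz in $u\in\mathbb R$, with $\ell(0,\cdot)$ bounded. Then, for every $R>0$,*

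$$\mathbb E\sup_{\|v\|\le R}\Big[\mathbb E_X\,\ell\big(\langle v,\Psi(X)\rangle,X\big)-\frac1n\sum_{k=1}^n\ell\big(\langle v,\Psi(X_k)\rangle,X_k\big)\Big]\le\frac{2\lambda R}{\sqrt n}.$$
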